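\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Emb}{\mathcal{E}}
\newcommand{\Paral}{\mathcal{P}}
\newcommand{\classA}{\mathcal{A}}
\newcommand{\pbQ}{\mathcal{Q}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\conv}{conv}

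\newtheorem{theorem}{Theorem}
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Property}{Property}[section]

\title{On the existence, shape and volume of the minimal domain for global optimization via random embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random embedding methods search a convex set in $\R^D$ by mapping points of $\R^d$ into $\R^D$ and projecting them onto that set.
For a cube and a matrix with no vanishing $d\times d$ minor, Binois, Ginsbourger and Roustant proved that there is a smallest closed domain in $\R^d$ which loses no reachable point, and that it is compact and star-shaped.
We determine how far each of these conclusions extends.
The smallest domain exists for every convex body and every injective affine embedding.
For any fixed $d<D$, it is always compact exactly when the body is a polytope, and all three conclusions always hold exactly when the body is an orthogonal product of simplices without obtuse dihedral angles.
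We then measure the domain for the cube.
Its volume, relative to the region where no coordinate is clipped, is at least $c_d\,m^{d/(d-1)}$, where $m$ is the number of facets of the associated zonotope, and this order is attained for every $d\geq2$.
For Gaussian matrices the volume is $K_dD^d\log D+O_{\Prob}(D^d)$, with an explicit constant $K_d$.
\end{abstract}

\section{Introduction}

When each evaluation of an objective function is expensive, a space with hundreds of variables cannot be explored in full.
Many such functions vary mostly along a few directions, which suggests restricting the search to a low-dimensional subset.
The problem considered here is
\[
\text{find } x^{**}\in\argmin_{x\in\X}f(x),
\]
where $\X\subseteq\R^D$ is nonempty, closed and convex.
The usual example is the cube $[-1,1]^D$, while mixture variables and linear constraints lead to other polytopes.
Our subject is the low-dimensional domain on which the restricted search should be run.
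Section~\ref{sec:related} recalls the method and earlier results, and Section~\ref{sec:motivation} states the questions they leave open.

\subsection{Related works and the minimal domain}
\label{sec:related}

The REMBO method of Wang et al.\ \cite{Wang} draws a Gaussian matrix $\A\in\R^{D\times d}$ and minimizes $f\circ\phi$ over a set $\Y\subseteq\R^d$, where
\[
\phi(y)=p_\X(c+\A y)
\]
and $p_\X$ is the Euclidean projection onto $\X$.
The offset $c\in\R^D$ is zero in \cite{Wang}; nonzero offsets are used in \cite{CMO}.
Write $\Emb=\phi(\R^d)$ for the reachable set, $\I=\{y:c+\A y\in\X\}$ for the set on which the projection is inactive, and $\Z=\A^\top\X$.
Call $\Y$ \emph{admissible} if $\phi(\Y)=\Emb$.
Binois, Ginsbourger and Roustant \cite{BGR} posed the question
\[
(\pbQ):\quad\text{find an admissible set of least volume.}
\]
They take $\X=[-1,1]^D$, $c=0$, and $\A$ in the class $\classA$ of matrices whose $d\times d$ submatrices are all invertible.
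Their Theorem~1 says that the set $\U$ of points $y$ such that at least $d$ coordinates of $\A y$ lie in $[-1,1]$ is
\begin{enumerate}
\item[(i)] the smallest closed admissible set,
\item[(ii)] compact,
\item[(iii)] star-shaped about every point of $\I$.
\end{enumerate}
Their Theorem~2 parametrizes $\Emb$ by $\Z$ through a back-projection, which in our notation is
\[
\gamma(z)=\argmin\{\|x-c\|:x\in\X,\ \A^\top x=z\},\qquad z\in\Z.
\]

Later work on embeddings, surveyed in \cite{BW}, has largely avoided the projection.
Hashing matrices \cite{NMP} map a cube into the cube, the method of \cite{Letham} confines the search to a polytope of the form $\I$, and \cite{CO,CMO} bound the probability that a random subspace contains a minimizer.
We know of no extension of (i)--(iii) and of no estimate of the order of $\Vol(\U)$.

Closely related results exist in other fields.
Writing a constrained best approximation such as $\gamma(z)$ in the form $p_\X(c+\A y)$ is classical \cite{CDW,DLW}.
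It is possible when $z$ is interior to $\Z$, and for all $z\in\Z$ when $\X$ is a polytope.
For the cube, the link between injectivity of $\phi$ and the rank of the unclipped rows appears in work on saturation recovery \cite{Alharbi}.
For a polytope, the curve $s\mapsto p_\X(sw)$ is eventually constant \cite{Mangasarian}, which amounts to (ii) for $d=1$.
Gonz\'alez-Sanz, Nutz and Riveros Valdevenito \cite{GNR} characterize the polytopes for which such curves never leave a face they have entered.
Our criterion for star-shapedness adapts their condition.
Finally, the worst conditioned square submatrix of a Gaussian matrix, which governs the radius of $\U$, is studied in \cite{Shmalo} for $D$ proportional to $d$.

\subsection{Motivation: Limits of the known description}
\label{sec:motivation}

The proof of (i)--(iii) in \cite{BGR} works one coordinate at a time and uses the invertibility of every square submatrix.
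It does not cover linear constraints, nor sparse and hashing matrices.
The conclusions themselves can also fail.
If $\X$ is a ball, $\A$ has rank $d$ and $c+\Ran(\A)$ misses the center, then $\phi$ is injective and the only admissible set is $\R^d$.

A second issue is that the optimal value of $(\pbQ)$ is unknown even for the cube.
Preliminary tests reported in \cite{BGR} suggest that $\I$ is a negligible part of $\U$ for large $D$.
They give no rate, and do not tell whether a better choice of $\A$ would help.

\subsection{Contributions}

We replace each of (i)--(iii) by a necessary and sufficient condition.
Theorem~\ref{th:exist} shows that a smallest closed admissible set exists if and only if $\Z$ has interior points.
Theorem~\ref{th:compact} describes this set for polytopes, and shows that polytopes are the only convex bodies for which it is always compact.
Theorem~\ref{th:star} characterizes star-shapedness.

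We then estimate the value of $(\pbQ)$ for the cube.
Theorem~\ref{th:lower} is a lower bound valid for every matrix of rank $d\geq2$, sharp up to a factor depending on $d$.
It gives $\Vol(\U)/\Vol(\I)\geq(D/(9d))^d$ on the whole class $\classA$.
Theorem~\ref{th:random} gives the exact leading term of $\Vol(\U)$ for Gaussian and spherical rows.

Section~\ref{sec:general} contains the structural results and Section~\ref{sec:cube} the volume estimates.
Section~\ref{sec:ccl} lists what remains open.
Proofs are in Appendix~\ref{ap:proofs}.

\section{Minimal sets for general convex constraints}
\label{sec:general}

A \emph{convex body} is a compact convex subset of $\R^D$ with nonempty interior.
Whenever $\X$ is called a polytope, it is assumed to be a convex body.
A lower-dimensional feasible set, such as the probability simplex, can be viewed inside its affine hull.

\subsection{Existence of a smallest closed set}

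Let $\V_0$ be the set of $y\in\R^d$ such that $\phi(y')\neq\phi(y)$ for all $y'\neq y$.
Every admissible set contains $\V_0$.
The first theorem says that, outside a degenerate case, limits of such points already reach all of $\Emb$.

\begin{theorem}
\label{th:exist}
Let $\X\subseteq\R^D$ be nonempty, closed and convex, and let $\A\in\R^{D\times d}$ and $c\in\R^D$ be arbitrary.
A smallest closed admissible set exists if and only if $\Z$ has nonempty interior in $\R^d$.
It is then the closure of $\V_0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:exist}.
\end{proof}

From now on $\U$ denotes this smallest set.
It exists in particular whenever $\X$ is a convex body and $\A$ has rank $d$.

\subsection{Compactness and the back-projection}

For a polytope $\X$ and $x\in\X$, let $F(x)$ be the face that contains $x$ in its relative interior.
We count $\X$ among its faces.

\begin{Definition}
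A face $F$ is \emph{full} if $\A^\top F$ has dimension $d$.
We write $\V=\{y\in\R^d:F(\phi(y))\text{ is full}\}$.
\end{Definition}

\begin{theorem}
\label{th:compact}
Let $\X\subset\R^D$ be a convex body.
\begin{enumerate}
\item[(a)] Let $\X$ be a polytope, let $\A$ have rank $d$, and let $c\in\R^D$.
Then $\U$ is the closure of $\V$ and is a finite union of compact convex polyhedra.
Every admissible set contains $\V$, and $\Vol(\U\setminus\V)=0$.
The map $\gamma$ is a homeomorphism from $\Z$ onto $\Emb$.
\item[(b)] If $\X$ is not a polytope, then for every $1\leq d\leq D-1$ there are $c\in\R^D$ and $\A$ of rank $d$ such that $\U$ is unbounded and $\gamma(\Z)\neq\Emb$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:compact}.
\end{proof}

For a polytope, $\U$ is therefore the solution of $(\pbQ)$ among all measurable sets, unique up to a null set.
A face of the cube is full exactly when the rows of $\A$ indexed by its free coordinates have rank $d$.
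Writing $\A_i$ for the $i$th row and $\A_I$ for the submatrix with rows in $I$, we obtain the following formula.

\begin{Corollary}
\label{cor:cube}
For $\X=[-1,1]^D$, any $c$ and any $\A$ of rank $d$,
\[
\U=\bigcup_{|I|=d,\ \det\A_I\neq0}\Paral_I,
\qquad
\Paral_I=\{y:|c_i+\A_iy|\leq1\text{ for all }i\in I\}.
\]
\end{Corollary}

\subsection{Star-shapedness}

\begin{Definition}
A polytope is \emph{non-obtuse} if the outer normals of any two distinct facets have a nonpositive inner product.
\end{Definition}

By a theorem of Coxeter \cite{Coxeter}, these polytopes are the orthogonal products of simplices whose dihedral angles are at most $\pi/2$.
Our proofs use only the definition.

\begin{theorem}
\label{th:star}
Fix $1\leq d\leq D-1$.
\begin{enumerate}
\item[(a)] Let $\X$ be a polytope and $c\in\X$.
The set $\U$ is star-shaped about $0$ for every $\A$ of rank $d$ if and only if every face of dimension at least $d$ contains the orthogonal projection of $c$ onto its affine hull.
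\item[(b)] Let $\X$ be a convex body.
The set $\U$ is compact and star-shaped about every point of $\I$, for every $c\in\R^D$ and every $\A$ of rank $d$, if and only if $\X$ is a non-obtuse polytope.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:star}.
\end{proof}

\subsection{Discussion}

The cube is non-obtuse, so Corollary~\ref{cor:cube} and Theorem~\ref{th:star}(b) contain \cite[Theorem~1]{BGR}.
They remove the assumption $\A\in\classA$ and allow any offset.
Conclusions (i)--(iii) also hold for products of intervals and probability simplices, that is, for problems with both bounded and mixture variables.
The $\ell_1$ ball with $D\geq3$ is an intermediate case.
It satisfies the condition in (a) for $c=0$, since the origin projects to the barycenter of each face, but it is not non-obtuse.

For the cube, admissibility is needed even if $f$ is known to have only $d$ active variables.
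Let $y\in\V$, and choose $d$ independent rows $I$ whose coordinates in $\phi(y)$ lie in $(-1,1)$.
For $f(x)=\|x_I-\phi(y)_I\|^2$, the only minimizer of $f\circ\phi$ is $y$.
This concerns guarantees for all such $f$ at once.
For a single $f$ fixed before $\A$ is drawn, much smaller domains succeed with good probability \cite{Wang,CO}.

\section{Application to box constraints: the value of \texorpdfstring{$(\pbQ)$}{(Q)}}
\label{sec:cube}

In this section $\X=[-1,1]^D$, $c=0$ and $2\leq d\leq D$.
We write $\omega_d$ for the volume of the unit ball of $\R^d$, and $C_d$ for constants depending only on $d$.
The ratio
\[
\rho(\A)=\Vol(\U)/\Vol(\I)
\]
depends only on $\Ran(\A)$, so rescaling or orthonormalizing the columns does not change it.

\subsection{A sharp bound for all matrices}

If $\A$ has rank $d$ and its rows are signed coordinate vectors, as in \cite{NMP}, Corollary~\ref{cor:cube} gives $\rho(\A)=1$.
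No lower bound can therefore grow with $D$ alone.
The relevant parameter is the number of facets of the zonotope $\Z$.

\begin{theorem}
\label{th:lower}
Let $\A$ have rank $d$ and let $m$ be the number of facets of $\Z$. Then
\[
\rho(\A)\geq\Big(\frac{m}{d\,3^d}\Big)^{d/(d-1)}.
\]
In particular, $\rho(\A)\geq(D/(9d))^d$ for every $\A\in\classA$.
Conversely, for every $d\geq2$ there are matrices of rank $d$ with $m$ arbitrarily large and $\rho(\A)\leq C_d\,m^{d/(d-1)}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:lower}.
\end{proof}

The behavior observed in \cite{BGR} thus occurs for every matrix in $\classA$.
By contrast, $\Vol(\Z)/\Vol(\I)\leq d^{d/2}$ when $\A$ has orthonormal columns and rows of equal norm \cite[Proposition~2.2]{BGR}.

\subsection{Random matrices}

Let the rows of $\A$ be independent, and either all standard Gaussian or all uniform on the unit sphere.
In these two cases set, respectively,
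\[
\kappa=\sqrt{2/\pi}
\qquad\text{and}\qquad
\kappa=\frac{2\,\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}.
\]

\begin{theorem}
\label{th:random}
For all $D\geq d\geq2$ and $t\geq1$,
\[
\Prob\left(\Big|\Vol(\U)-\frac{\omega_d\kappa^d}{(d-2)!}\,D^d\log D\Big|>tD^d\right)\leq\frac{C_d}{t}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:random}.
\end{proof}

For example, a Gaussian embedding with $d=2$ needs a domain of area asymptotic to $2D^2\log D$, whereas the default domain $[-\sqrt d,\sqrt d]^d$ of \cite{Wang} has area $8$.
The two theorems together show that spherical rows are optimal in $\classA$ up to a factor $C_d\log D$.

\begin{Corollary}
\label{cor:best}
We have $(D/(9d))^d\leq\inf_{\A\in\classA}\rho(\A)\leq C_dD^d\log D$.
For $d=2$ the upper bound can be replaced by $D^2$.
\end{Corollary}
\begin{proof}
See Appendix~\ref{ap:best}.
\end{proof}

\section{Conclusion and perspectives}
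\label{sec:ccl}

The three properties proved in \cite{BGR} hold for three different reasons.
Existence of the minimal domain follows from convexity, compactness from polyhedrality, and star-shapedness from the absence of obtuse angles.
For the cube and $d\geq2$, every matrix in $\classA$ has a minimal domain at least of order $D^d$ times larger than the unclipped region, which supports searching over $\Z$ instead.

Two questions are not settled here.
For $d\geq3$ we do not know whether the logarithm in Corollary~\ref{cor:best} is needed, since the matrices that make Theorem~\ref{th:lower} sharp lie outside $\classA$.
Also, the offset in Theorem~\ref{th:compact}(b) is chosen freely.
With a prescribed offset other bodies qualify, such as a ball centered at $c$, and we have not classified them.

\begin{thebibliography}{99}
\small
\bibitem{Alharbi} W. Alharbi, D. Freeman, D. Ghoreishi, B. Johnson, N. L. Randrianarivony. Declipping and the recovery of vectors from saturated measurements. arXiv:2402.03237.
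\bibitem{BHPT} I. B\'ar\'any, G. Harcos, J. Pach, G. Tardos. Covering lattice points by subspaces. \emph{Period. Math. Hungar.} 43 (2001). arXiv:math/0102030.
\bibitem{BGR} M. Binois, D. Ginsbourger, O. Roustant. On the choice of the low-dimensional domain for global optimization via random embeddings. \emph{J. Global Optim.} 76 (2020). arXiv:1704.05318.
\bibitem{BW} M. Binois, N. Wycoff. A survey on high-dimensional Gaussian process modeling with application to Bayesian optimization. arXiv:2111.05040.
\bibitem{CMO} C. Cartis, E. Massart, A. Otemissov. Constrained global optimization of functions with low effective dimensionality using multiple random embeddings. arXiv:2009.10446.
\bibitem{CO} C. Cartis, A. Otemissov. A dimensionality reduction technique for unconstrained global optimization of functions with low effective dimensionality. arXiv:2003.09673.
\bibitem{CDW} C. K. Chui, F. Deutsch, J. D. Ward. Constrained best approximation in Hilbert space. \emph{Constr. Approx.} 6 (1990).
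\bibitem{Coxeter} H. S. M. Coxeter. Discrete groups generated by reflections. \emph{Ann. of Math.} 35 (1934).
\bibitem{DLW} F. Deutsch, W. Li, J. D. Ward. A dual approach to constrained interpolation from a convex subset of Hilbert space. \emph{J. Approx. Theory} 90 (1997).
\bibitem{GNR} A. Gonz\'alez-Sanz, M. Nutz, A. Riveros Valdevenito. Monotonicity in quadratically regularized linear programs. arXiv:2408.07871.
\bibitem{Klee} V. Klee. Some characterizations of convex polyhedra. \emph{Acta Math.} 102 (1959).
\bibitem{Letham} B. Letham, R. Calandra, A. Rai, E. Bakshy. Re-examining linear embeddings for high-dimensional Bayesian optimization. \emph{NeurIPS} (2020). arXiv:2001.11659.
\bibitem{Mangasarian} O. L. Mangasarian. Normal solutions of linear programs. \emph{Math. Programming Stud.} 22 (1984).
\bibitem{NMP} A. Nayebi, A. Munteanu, M. Poloczek. A framework for Bayesian optimization in embedded subspaces. \emph{ICML} (2019).
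\bibitem{Rock} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{Shmalo} Y. Shmalo. Extreme least singular values of Gaussian row submatrices and a phase retrieval stability problem. arXiv:2607.06249.
\bibitem{Wang} Z. Wang, F. Hutter, M. Zoghi, D. Matheson, N. de Freitas. Bayesian optimization in a billion dimensions via random embeddings. \emph{J. Artificial Intelligence Res.} 55 (2016).
\end{thebibliography}

\appendix

\section{Proofs}
\label{ap:proofs}

\subsection{Properties of the convex projection}

The first property is the classical duality for constrained approximation \cite{CDW,DLW}; we include the short proof.
Set $G(z)=\frac12\|\gamma(z)-c\|^2$ for $z\in\Z$, and $G(z)=+\infty$ otherwise.

\begin{Property}[Duality]
\label{pr:dual}
Let $\X$ be nonempty, closed and convex.
Then $G$ is a closed proper convex function with domain $\Z$, and for $y\in\R^d$ and $z\in\Z$,
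\[
y\in\partial G(z)\iff\phi(y)=\gamma(z)\iff\A^\top\phi(y)=z.
\]
In particular $\Emb\subseteq\gamma(\Z)$, and the fibers of $\phi$ are the nonempty sets $\partial G(z)$, which are convex.
\end{Property}
\begin{proof}
The function $G$ is obtained by minimizing a convex function over the fibers of a linear map, so it is convex.
Its sublevel sets are images under $\A^\top$ of intersections of $\X$ with closed balls, so they are compact.
Next, $\phi(y)$ is the unique minimizer over $\X$ of
\[
\psi_y(x)=\tfrac12\|x-c\|^2-\ip{y}{\A^\top x}.
\]
On $\{x\in\X:\A^\top x=z\}$, the unique minimizer of $\psi_y$ is $\gamma(z)$, with value $G(z)-\ip yz$.
Hence $z$ minimizes $G-\ip y\cdot$ if and only if $\gamma(z)=\phi(y)$, and this holds if and only if $\A^\top\phi(y)=z$.
\end{proof}

For a face $F$ of a polytope $\X$, let $\ri F$ be its relative interior, $\lin F$ the linear space parallel to $\aff F$, and $\Pi_F$ the orthogonal projection onto $\lin F$.
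Let $N_F$ be the normal cone of $\X$ at the points of $\ri F$.
By transposition, $F$ is full if and only if $\Pi_F\A$ is injective.
A face containing a full face is full.
The following facts are standard.

\begin{Property}[Faces and normal cones]
\label{pr:faces}
The cone $N_F$ is polyhedral and spans $(\lin F)^\perp$.
For $x\in\ri F$, we have $p_\X(w)=x$ if and only if $w-x\in N_F$, and $x$ is then the orthogonal projection of $w$ onto $\aff F$.
If $R$ is a facet of $F$ with outer unit normal $\nu\in\lin F$, then $N_F$ is a facet of $N_R$ and $\ip\nu\cdot\geq0$ on $N_R$.
Finally, $F(x')\supseteq F(x)$ for all $x'\in\X$ close enough to $x$.
\end{Property}

\subsection{Proof of Theorem \ref{th:exist}}
\label{ap:exist}

Suppose that $\intr\Z\neq\emptyset$.
Every closed admissible set contains $\overline{\V_0}$, so it suffices to show that $\overline{\V_0}$ meets every fiber of $\phi$.
We use \cite[Theorem~25.6]{Rock}: if $G$ is closed, proper and convex and its domain has nonempty interior, then
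\[
\partial G(z)=\overline{\conv S(z)}+K(z).
\]
Here $K(z)$ is the normal cone of the domain at $z$, and $S(z)$ is the set of limits of sequences $\nabla G(z_k)$, where $z_k\to z$ and $G$ is differentiable at $z_k$.

Let $\partial G(z)$ be a fiber of $\phi$.
It is nonempty, so $S(z)\neq\emptyset$.
Since $0\in K(z)$, we also have $S(z)\subseteq\partial G(z)$.
If $G$ is differentiable at $z_k$, then $\{\nabla G(z_k)\}=\partial G(z_k)$ is a fiber, so $\nabla G(z_k)\in\V_0$.
Thus $S(z)\subseteq\overline{\V_0}$, and the fiber meets $\overline{\V_0}$.

Suppose now that $\intr\Z=\emptyset$.
Then $\ip e\cdot$ is constant on $\Z$ for some $e\neq0$.
Hence $\psi_{y+se}-\psi_y$ is constant on $\X$, and $\phi(y+se)=\phi(y)$ for all $y$ and $s$.
The hyperplanes $e^\perp$ and $e+e^\perp$ are disjoint closed admissible sets, so there is no smallest one.
\qed

\subsection{Proof of Theorem \ref{th:compact}}
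\label{ap:compact}

\paragraph{Part (a).}
For each face $F$, Property~\ref{pr:faces} gives
\[
Y_F:=\phi^{-1}(\ri F)=\{y:c+\A y\in\ri F+N_F\}.
\]
This set is convex.
If it is nonempty, its closure is the polyhedron $\{y:c+\A y\in F+N_F\}$, because the open segment from a point of that polyhedron to a point of $Y_F$ lies in $Y_F$.
On $Y_F$ we have
\begin{equation}
\label{eq:face}
\Pi_F\A y=\Pi_F(\phi(y)-c).
\end{equation}
If $F$ is full, \eqref{eq:face} shows that $Y_F$ is bounded and that $\phi$ is injective on it.
As $Y_F$ is a union of fibers, $Y_F\subseteq\V_0$.

The set $\V$ is the union of the $Y_F$ over the full faces.
So every admissible set contains $\V$, and $\overline\V$ is a finite union of compact convex polyhedra.
Moreover $\overline\V\setminus\V$ is null, since it is covered by the boundaries of finitely many convex sets.

It remains to prove that $\overline\V$ is admissible.
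Remove from $\intr\Z$ the sets $\A^\top F$ with $F$ not full.
They have dimension less than $d$, so the remaining set $\Z'$ is dense in $\Z$.
A proper convex function has a subgradient at each interior point of its domain.
Hence each $z\in\Z'$ equals $\A^\top\phi(y)$ for some $y$, and $y\in\V$ by the definition of $\Z'$.
The compact set $\A^\top\phi(\overline\V)$ thus contains $\Z'$, and so equals $\Z$.
Property~\ref{pr:dual} now gives $\phi(\overline\V)=\gamma(\Z)\supseteq\Emb$.
Therefore $\U=\overline\V$ and $\gamma(\Z)=\Emb$.
Finally, $\gamma$ is the inverse of the continuous bijection $\A^\top:\Emb\to\Z$, and $\Emb$ is compact, so $\gamma$ is a homeomorphism.

\paragraph{Part (b).}
We use two theorems of Klee \cite{Klee}.
A convex body of dimension at least two is a polytope if all its planar sections through a given interior point are polygons.
It is also a polytope if all its orthogonal projections onto planes are polygons.

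By the first theorem, some planar section of $\X$ through an interior point $x_0$ is not a polygon.
Extend its plane to an affine space $x_0+W$ with $\dim W=D-d+1\geq2$.
Then $\X'=\X\cap(x_0+W)$ is not a polytope.
By the second theorem there is a plane $L\subseteq W$, with orthogonal projection $\pi$, such that $K=\pi(\X')$ is not a polygon.

The planar convex body $K$ has infinitely many extreme points.
Choose extreme points $\xi_k\to\xi$ with $\xi_k\neq\xi$, and outer unit normals $u_k\in L$ at $\xi_k$.
After passing to a subsequence,
\[
\frac{\xi_k-\xi}{\|\xi_k-\xi\|}\to v,\qquad u_k\to u.
\]
Then $u$ is an outer normal at $\xi$.
The inequalities $\ip u{\xi_k-\xi}\leq0\leq\ip{u_k}{\xi_k-\xi}$ give $\ip uv=0$.
Moreover,
\begin{equation}
\label{eq:ray}
\xi+sv\notin K\qquad\text{for all }s>0.
\end{equation}
Otherwise, consider the triangle formed by $\xi$, $\xi+sv$ and an interior point of $K$.
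For large $k$ it would contain $\xi_k$ as a point other than a vertex, contradicting extremality.

Choose $\A$ with range $W^\perp\oplus\R u$, which has dimension $d$.
Choose $x\in\X'$ with $\pi(x)=\xi$, and put $c=x+v$.
Let $x'\in\X$ satisfy $\A^\top x'=\A^\top x$.
Then $x'-x\in W\cap u^\perp$, so $\pi(x')\in K\cap(\xi+\R v)$, and \eqref{eq:ray} gives $\ip v{x'-x}\leq0$.
Thus $\|x'-c\|\geq\|x-c\|$, which proves $x=\gamma(\A^\top x)$.

Suppose that $x=\phi(y)$.
Then $\ip{v+\A y}{x'-x}\leq0$ for all $x'\in\X$.
Let $\tau$ be such that $\A y-\tau u\in W^\perp$.
Taking $x'\in\X'$ with $\pi(x')=\xi_k$ gives $\ip{v+\tau u}{\xi_k-\xi}\leq0$.
Dividing by $\|\xi_k-\xi\|$ and letting $k\to\infty$ yields $1\leq0$.
Hence $x\in\gamma(\Z)\setminus\Emb$.

If $\U$ were bounded, $\A^\top\Emb=\A^\top\phi(\U)$ would be compact.
It contains $\intr\Z$, so it would equal $\Z$, and Property~\ref{pr:dual} would give $\gamma(\Z)=\Emb$.
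So $\U$ is unbounded.
\qed

\subsection{Proof of Theorem \ref{th:star}}
\label{ap:star}

For part (a), translate so that $c=0\in\X$, and let $o_F$ be the orthogonal projection of $0$ onto $\aff F$.
The requirement $o_F\in F$ for \emph{all} faces is condition (H2) of \cite[Theorem~3.2]{GNR}.
The proof of sufficiency and the case $d=1$ of necessity below adapt the arguments given there.

\paragraph{Part (a), sufficiency.}
Let $y\in\V$, $F=F(\phi(y))$ and $x(s)=\phi(sy)$.
Since $F$ is full, $\dim F\geq d$.
By Property~\ref{pr:faces}, the set $J=\{s\in(0,1]:F(x(s))\supseteq F\}$ is open in $(0,1]$, and it contains $1$.
Suppose that $J\neq(0,1]$, and let $s_0<1$ be the largest element of $(0,1]\setminus J$.
There are a face $F'\supseteq F$ and a sequence $s_1>s_2>\cdots$ tending to $s_0$ with $x(s_k)\in\ri F'$.
For these values, $x(s_k)=o_{F'}+s_k\Pi_{F'}\A y$.
By continuity,
\[
x(s_0)=\Big(1-\frac{s_0}{s_1}\Big)o_{F'}+\frac{s_0}{s_1}\,x(s_1).
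\]
Since $o_{F'}\in F'$ and $x(s_1)\in\ri F'$, we get $x(s_0)\in\ri F'$, contradicting $s_0\notin J$.
Thus $sy\in\V$ for all $s\in(0,1]$, and $\U=\overline\V$ is star-shaped about $0$.

\paragraph{Part (a), necessity for $d\geq2$.}
Let $\dim F\geq d$ and $o_F\notin F$.
Some facet $R$ of $F$, with outer unit normal $\nu\in\lin F$, has its defining inequality violated by $o_F$.
Fix $x_0\in\ri R$ and $n\in\ri N_F$, and put $w=x_0+n$.
We have $\ip\nu{o_F-x_0}>0$ and $\ip\nu{o_F}=\ip\nu n=0$, so $\ip\nu w<0$.

Write a small vector $h$ as $\Pi_Rh+\ip\nu h\nu+h^\perp$, with $h^\perp\perp\lin F$.
Property~\ref{pr:faces} gives two cases.
\begin{itemize}
\item If $\ip\nu h<0$, then $x_0+\Pi_Fh\in\ri F$ and $n+h^\perp\in N_F$. Hence $p_\X(w+h)\in\ri F$.
\item If $\ip\nu h>0$, then $x_0+\Pi_Rh\in\ri R$ and $n+h^\perp+\ip\nu h\nu\in N_R$. Hence $p_\X(w+h)\in\ri R$.
\end{itemize}
Choose a $d$-dimensional subspace of $\lin F$ containing $\nu$ and the nonzero vector $\Pi_Fw$.
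Take a basis $\Pi_Fw,b_2,\dots,b_d$ of it, and let $\A$ have columns $w,b_2,\dots,b_d$.
Then $\Pi_F\A$ is injective, so $\A$ has rank $d$ and $F$ is full.
The range of $\Pi_F\A$ contains $\nu$, so $\Pi_R\A$ is not injective and $R$ is not full.

Let $e_1$ be the first coordinate vector and let $\varepsilon>0$ be small.
The first case gives $(1+\varepsilon)e_1\in\V$.
The second shows that a neighborhood of $(1-\varepsilon)e_1$ misses $\V$, so $(1-\varepsilon)e_1\notin\U$.
Hence $\U$ is not star-shaped about $0$.

\paragraph{Part (a), necessity for $d=1$.}
Let $o_F\notin F$, let $x$ be the point of $F$ nearest to $0$, and put $R=F(x)$.
Then $x\perp\lin R$.
The function $\ip x{\cdot-x}$ is nonnegative on $F$, and it is not identically zero there because $x\neq o_F$.
Hence $x\notin N_R$.
Choose $n\in\ri N_R$ so small that $w=x+n\notin N_R$, and take $\A=w\neq0$.

As $w\perp\lin R$, we have $sw-x=n+(s-1)w\in N_R$ for $s$ near $1$.
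So $\phi$ equals $x$ near $1$, and $1\notin\overline{\V_0}=\U$.
For large $s$ we have $w-x/s\notin N_R$, so $\phi(s)\neq x$.
The fiber through such an $s$ is an interval that avoids $1$, so it lies in $(1,\infty)$.
It meets $\U$, and therefore $\U$ is not star-shaped about $0$.

\paragraph{Part (b).}
Suppose that the stated properties hold.
By Theorem~\ref{th:compact}(b), $\X$ is a polytope.
Denote its facets by $F_i$ and their outer unit normals by $n_i$.
Let $i\neq j$ and $c\in\ri F_j$, so that $0\in\I$.
The projection of $c$ onto $\aff F_i$ is $c+sn_i$ with $s>0$.
Since $\dim F_i\geq d$, part (a) shows that this point lies in $\X$.
The inequality defining $F_j$ then gives $\ip{n_i}{n_j}\leq0$.

Conversely, let $\X$ be non-obtuse.
Compactness follows from Theorem~\ref{th:compact}(a).
For $x\in\X$, the projection of $x$ onto $\aff F_i$ is $x+sn_i$ with $s\geq0$.
It satisfies all the facet inequalities, so it lies in $F_i$.
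Within $\aff F_i$, the facet normals of $F_i$ are among the vectors $n_j'=n_j-\ip{n_j}{n_i}n_i$, $j\neq i$.
For distinct $j,k\neq i$,
\[
\ip{n_j'}{n_k'}=\ip{n_j}{n_k}-\ip{n_j}{n_i}\ip{n_k}{n_i}\leq0,
\]
so $F_i$ is itself non-obtuse.
Descending along a chain of faces, we find that every face contains the projection of every $x\in\X$ onto its affine hull.

Now let $y_0\in\I$.
Replacing $c$ by $c+\A y_0\in\X$ replaces $\U$ by $\U-y_0$, which is star-shaped about $0$ by part (a).
\qed

\subsection{Proof of Theorem \ref{th:lower}}
\label{ap:lower}

We attach a cone to each facet of $\Z$ and show that these cones are disjoint.
Most of them must then be thin, and a thin cone contains a long piece of $\U$.

\paragraph{Disjoint cones.}
The zonotope $\Z$ is the sum of the segments $[-\A_i^\top,\A_i^\top]$.
A vector $v\neq0$ is therefore a facet normal if and only if the rows indexed by $S_v=\{i:\A_iv=0\}$ have rank $d-1$.
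Take one outer normal $v$ for each facet, scaled so that $\min_{i\notin S_v}|\A_iv|=1$, and put $\lambda_v=\|\A v\|_\infty\geq1$.
Consider the open convex cones
\[
\Gamma_v=\{s(v+w):s>0,\ \|\A w\|_\infty<\tfrac12\}.
\]
Let $y=s(v+w)\in\Gamma_v$.
For $i\in S_v$ we have $|\A_iy|<s/2$.
For $i\notin S_v$ we have $|\A_iy|>s/2$, and $\A_iy$ has the sign of $\A_iv$.
If $y$ also lies in $\Gamma_{v'}$, then $S_v$ and $S_{v'}$ are both sublevel sets of $i\mapsto|\A_iy|$, so one contains the other.
Both have rank $d-1$, so $v'=\pm v$, and the signs force $v'=v$.
The $m$ cones are thus pairwise disjoint.

\paragraph{The volume in each cone.}
Let $K_v=\conv(\{0\}\cup(v+\frac12\I))$, whose interior lies in $\Gamma_v$.
Let $P$ be the $(d-1)$-volume of the projection of $\I$ onto $v^\perp$.
The longest chord of the symmetric body $\I$ in direction $v$ passes through $0$ and has length $2\|v\|/\lambda_v$.
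Hence $\Vol(\I)\leq2\|v\|P/\lambda_v$.

The body $K_v$ contains the segment $[0,v]$, and its projection onto $v^\perp$ has volume at least $2^{1-d}P$.
Its Steiner symmetral with respect to $v^\perp$ contains a double cone over this projection, of total height $\|v\|$.
Therefore
\begin{equation}
\label{eq:Kv}
\Vol(K_v)\geq\frac{2^{1-d}P\|v\|}{d}\geq\frac{\lambda_v}{d\,2^d}\Vol(\I).
\end{equation}

Choose $d-1$ independent rows in $S_v$ and one row with $|\A_iv|=1$.
They form an invertible submatrix $\A_I$, and $|\A_jy|\leq3/2$ for $j\in I$ and $y\in K_v$.
By Corollary~\ref{cor:cube}, $\frac23K_v\subseteq\U$.
Also $\|\A y\|_\infty\leq\lambda_v+\frac12\leq\frac32\lambda_v$ on $K_v$, so $\frac2{3\lambda_v}K_v\subseteq\I$.
Summing over the disjoint cones and using \eqref{eq:Kv}, these two inclusions give
\[
\sum_v\lambda_v\leq d\,3^d\rho(\A),
\qquad
\sum_v\lambda_v^{-(d-1)}\leq d\,3^d.
\]
By H\"older's inequality,
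\[
m\leq\Big(\sum_v\lambda_v\Big)^{(d-1)/d}\Big(\sum_v\lambda_v^{-(d-1)}\Big)^{1/d}
\leq d\,3^d\rho(\A)^{(d-1)/d},
\]
which is the first claim.

If $\A\in\classA$, distinct sets of $d-1$ rows span distinct hyperplanes.
Thus $m=2\binom D{d-1}\geq2(D/d)^{d-1}$.
Since $d\,3^d\leq2\cdot9^{d-1}$ for $d\geq2$, we get $\rho(\A)\geq(D/(9d))^d$.

\paragraph{Sharpness.}
Let the rows of $\A$ be all the nonzero integer vectors of Euclidean norm at most $r$.
By \cite[Theorem~3]{BHPT}, for large $r$ these vectors span at least $c_dr^{d(d-1)}$ distinct linear hyperplanes, where $c_d>0$.
So $m\geq c_dr^{d(d-1)}$.

Every invertible $\A_I$ has $|\det\A_I|\geq1$.
By Cramer's rule and Hadamard's inequality, the entries of $\A_I^{-1}$ are at most $r^{d-1}$ in absolute value.
Corollary~\ref{cor:cube} then gives $\U\subseteq[-dr^{d-1},dr^{d-1}]^d$.
On the other hand, $\I$ contains the ball of radius $1/r$.
Hence $\rho(\A)\leq(2d)^dr^{d^2}/\omega_d\leq C_d\,m^{d/(d-1)}$.
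\qed

\subsection{Proof of Theorem \ref{th:random}}
\label{ap:random}

Here $C$ and all implied constants depend only on $d$.
Let $N(y)=\#\{i:|\A_iy|\leq1\}$.
Almost surely $\A\in\classA$, so that $\U=\{y:N(y)\geq d\}$.
Put
\[
R=tD^d,\qquad\Sigma=\{y:D\leq\|y\|\leq R\},\qquad T_I=\Vol(\Paral_I\cap\Sigma),
\]
and
\[
T=\sum_{|I|=d}T_I=\int_\Sigma\binom{N(y)}d\,dy.
\]
We show that $\Vol(\U)$ is close to $T$, and then compute the mean and bound the variance of $T$.

\paragraph{One row.}
Let $a$ be a row, and let $q(r)=\Prob(|\ip ay|\leq1)$ for $\|y\|=r$.
The density of a coordinate of $a$ is even, smooth on $[-\frac12,\frac12]$, and equal to $\kappa/2$ at $0$.
Thus
\begin{equation}
\label{eq:q}
q(r)\leq C/r\quad(r>0),\qquad q(r)=\kappa/r+O(r^{-3})\quad(r\geq2).
\end{equation}
If $y,y'$ have norms $r,r'$ and form an angle $\theta\in(0,\pi)$, then
\begin{equation}
\label{eq:q2}
q_2(y,y'):=\Prob\big(|\ip ay|\leq1,\ |\ip a{y'}|\leq1\big)\leq\frac C{rr'}\min\Big(r,r',\frac1{\sin\theta}\Big).
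\end{equation}
The bounds with $r$ and $r'$ in the minimum follow from \eqref{eq:q}.
For Gaussian $a$, the third holds because the pair $(\ip ay,\ip a{y'})$ has density at most $(2\pi rr'\sin\theta)^{-1}$.
For spherical $a$, write $a=g/\|g\|$ with $g$ Gaussian, so that $\|g\|$ is independent of $a$.
If the event in \eqref{eq:q2} holds for $a$ and $\|g\|\leq1$, it holds for $g$.
The Gaussian bound therefore transfers, with the factor $1/\Prob(\|g\|\leq1)$.

\paragraph{Reduction to the shell.}
For $j\in I$, let $\delta_{I,j}$ be the distance from row $j$ to the span of the other rows of $\A_I$.
The columns of $\A_I^{-1}$ have norms $1/\delta_{I,j}$, so
\begin{equation}
\label{eq:radius}
\max_{y\in\Paral_I}\|y\|\leq\sum_{j\in I}\frac1{\delta_{I,j}}.
\end{equation}
Conditioning on the other rows gives $\Prob(\delta_{I,j}\leq d/R)=q(R/d)$.
By a union bound, $\U$ lies in the ball of radius $R$ outside an event of probability at most $d\binom Ddq(R/d)\leq C/t$.

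Every integer $N\geq0$ satisfies $0\leq\binom Nd-\mathbf 1_{\{N\geq d\}}\leq(d+1)\binom N{d+1}$.
Outside the exceptional event, it follows that
\begin{equation}
\label{eq:compare}
|\Vol(\U)-T|\leq\omega_dD^d+T',\qquad T'=(d+1)\int_\Sigma\binom{N(y)}{d+1}\,dy.
\end{equation}
Since $N(y)$ is binomial with parameters $D$ and $q(\|y\|)$,
\begin{equation}
\label{eq:Tprime}
\Ex T'\leq CD^{d+1}\int_D^\infty r^{-(d+1)}r^{d-1}\,dr\leq CD^d.
\end{equation}

\paragraph{The mean.}
By \eqref{eq:q} and $\binom Dd=D^d/d!+O(D^{d-1})$,
\begin{align}
\Ex T&=\binom Dd d\,\omega_d\int_D^Rq(r)^dr^{d-1}\,dr\notag\\
&=\binom Dd d\,\omega_d\kappa^d\big((d-1)\log D+\log t+O(1)\big)\notag\\
&=\frac{\omega_d\kappa^d}{(d-2)!}\,D^d\log D+O\big(D^d(1+\log t)\big).
\label{eq:mean}
\end{align}

\paragraph{The variance.}
If $I\cap I'=\emptyset$, then $T_I$ and $T_{I'}$ are independent.
If $|I\cap I'|=k\geq1$, then \eqref{eq:q}, \eqref{eq:q2} and polar coordinates give
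\begin{align*}
\Ex[T_IT_{I'}]&=\int_\Sigma\int_\Sigma q_2(y,y')^k\,q(\|y\|)^{d-k}q(\|y'\|)^{d-k}\,dy\,dy'\\
&\leq C\int_D^R\int_D^R\left(\int_0^\pi M^k\sin^{d-2}\theta\,d\theta\right)\frac{dr\,dr'}{rr'},
\end{align*}
where $M=\min(\mu,1/\sin\theta)$ and $\mu=\min(r,r')$.
Note that $M\geq1$ and $M\sin\theta\leq1$.

For $k\leq d-1$, the inner integral is at most $\int_0^\pi M\,d\theta\leq C(1+\log\mu)$, so $\Ex[T_IT_{I'}]\leq C(1+\log R)^3$.
For $k=d$, it is at most $\int_0^\pi M^2\,d\theta\leq C\mu\leq C\sqrt{rr'}$, so $\Ex[T_I^2]\leq CR$.
At most $CD^{2d-k}$ pairs $(I,I')$ satisfy $|I\cap I'|=k$.
Since $(1+\log R)^3\leq CtD$, we obtain
\begin{equation}
\label{eq:var}
\Var T\leq CD^{2d-1}(1+\log R)^3+CD^dR\leq CtD^{2d}.
\end{equation}

\paragraph{Conclusion.}
There is $t_0=t_0(d)$ such that, for $t\geq t_0$, the term $\omega_dD^d$ in \eqref{eq:compare} and the error in \eqref{eq:mean} add up to at most $tD^d/2$.
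Markov's inequality and \eqref{eq:Tprime} give $\Prob(T'>tD^d/4)\leq C/t$.
Chebyshev's inequality and \eqref{eq:var} give $\Prob(|T-\Ex T|>tD^d/4)\leq C/t$.
Together with \eqref{eq:compare}, this proves the theorem for $t\geq t_0$.
For $t<t_0$ it holds once $C_d\geq t_0$.
\qed

\subsection{Proof of Corollary \ref{cor:best}}
\label{ap:best}

The lower bound is part of Theorem~\ref{th:lower}.
When the rows are unit vectors, $\I$ contains the unit ball.
The upper bound then follows from Theorem~\ref{th:random} for spherical rows, with $t$ a large enough constant.

For $d=2$, take $\A_i=(\cos(\pi i/D),\sin(\pi i/D))$ for $1\leq i\leq D$.
Then $\A\in\classA$ and $\delta_{I,j}\geq\sin(\pi/D)\geq2/D$.
By \eqref{eq:radius}, $\U$ lies in the disk of radius $D$, so $\rho(\A)\leq D^2$.
\qed

\section{Main notations}

\begin{tabular}{ll}
$D$, $d$ & ambient and embedding dimensions\\
$\X$, $p_\X$ & feasible set and Euclidean projection onto it\\
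$\A$, $c$ & embedding matrix and offset\\
$\classA$ & matrices whose $d\times d$ submatrices are all invertible\\
$\phi$, $\Emb$ & the map $y\mapsto p_\X(c+\A y)$ and its image\\
$\Z$, $\gamma$ & the set $\A^\top\X$ and the back-projection\\
$\I$ & points $y$ with $c+\A y\in\X$\\
$\U$ & smallest closed set mapped onto $\Emb$ by $\phi$\\
$\V_0$ & points that are alone in their fiber of $\phi$\\
$\V$ & points mapped to the relative interior of a full face\\
$\Paral_I$ & parallelotope defined by the rows in $I$\\
$\rho(\A)$, $m$ & the ratio $\Vol(\U)/\Vol(\I)$ and the number of facets of $\Z$
\end{tabular}

\end{document}
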